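# The law of the stationary points of nonconvex low-rank estimators, with application to errors-in-variables matrix regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study low-rank matrix estimation when both the loss and the spectral regularizer may be nonconvex. Li and Wu stated a recovery bound for all stationary points of such problems. We show that it fails as stated, repair it, and give conditions under which the stationary point is unique. For errors-in-variables matrix regression we then replace the upper bound by the distribution of the estimator. With additive Gaussian noise, correlated covariates and $N\ge Cr(d_1+d_2)$ observations, the stationary point can be coupled with an explicit Gaussian denoiser at Frobenius distance $O(N^{-1/2})$. This remainder involves neither the dimensions nor the rank $r$, and no lower bound on the singular values is needed. For missing data we prove that the same denoiser describes the estimator asymptotically, without any incoherence assumption. For isotropic covariates and $N$ proportional to the dimensions, this yields the exact limiting error in both models.

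## 1 Introduction

Let $\Theta^*\in\mathbb R^{d_1\times d_2}$ be an unknown matrix of small rank $r$, to be estimated from $N$ observations. The classical estimator minimizes a loss $\mathcal L$ plus $\lambda$ times the nuclear norm, and its error is of order $\sqrt r\lambda$ [3, 18]. The nuclear norm shrinks large singular values as much as small ones, so it is often replaced by a concave penalty such as SCAD [5] or MCP [25]. When the covariates are noisy or missing, the bias-corrected loss is nonconvex too [13]. One must then analyse all stationary points, as Loh and Wainwright [14] did for sparse vectors.

Li and Wu [11] obtained the order $\sqrt r\lambda$ for all stationary points in the matrix problem. Building on Gui and Gu [8], they later stated the refinement [10, Theorem 1]
$$\|\tilde\Theta-\Theta^*\|_F\le\frac{\sqrt{r_1}\,\|U_1^\top\nabla\mathcal L(\Theta^*)V_1\|_{\rm op}+\frac52\sqrt{r_2}\,\lambda}{2\alpha_2-\mu}.\tag{1}$$
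Here $r_1$ singular values of $\Theta^*$ lie where the penalty is flat, $U_1,V_1$ hold their singular vectors, and $r_2=r-r_1$. The constants $\alpha_2,\mu$ measure curvature. From (1) they deduce a dimension-free rate when $r_2=0$. However, (1) omits the cost of estimating the singular subspaces, and Remark 1 gives a counterexample. A corrected upper bound still does not say what the error is, or how much a concave penalty gains.

Sharper results exist for neighbouring problems. McRae [15] bounds the rank of the matrix Lasso, and McRae and Zhang [16] give sharp guarantees for its factored form. Wang et al. [24] prove an oracle property for SCAD and MCP in matrix denoising. Celentano, Montanari and Wei [4] describe the Lasso with correlated Gaussian design by a fixed-design model. Liu, Adhikari and Pandit [12] characterize those stationary points of nonconvex estimators that are fixed points of a message-passing algorithm. The closest work is that of Agterberg and Vidal [1]. For symmetric Gaussian sensing with clean covariates, fixed rank and $d\ll N\ll d^2$, they relate the nuclear norm and factored estimators to soft and hard thresholding.

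Our contributions are as follows.

* For a general loss, Theorem 1 repairs (1) under its original hypotheses. Theorem 2 gives conditions for the stationary point to be unique and stable.
* Theorem 3 is the principal result. Under additive noise it determines the law of the stationary point up to a Frobenius distance of order $N^{-1/2}$, at the optimal order of sample size. It allows general covariances, a nonconvex loss, a nonconvex penalty and any mixture of large and small singular values.
* Theorem 4 treats missing data, where the design is not Gaussian. Corollary 1 replaces the two terms of (1) by an exact formula.

To our knowledge, no such description was available for this estimator in either model.

The proof of Theorem 3 uses the two Gaussian processes of Gordon [7]. The two-sided comparison of [22] needs convexity, which is absent here. The idea that uniqueness along an interpolation turns Gordon's comparison into an equality in law appears in Panahi's work on training dynamics [20]; see also [21] for min-max values without convexity. We prove the version we need, for a nonsmooth constrained problem whose solution is unique only with high probability. The proof of Theorem 4 combines the separation of large coordinates used by Oymak and Tropp [19] with a polynomial approximation of the kind used by Montanari and Saeed [17].

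Section 2 defines the estimator and the regularity conditions. Section 3 contains the deterministic results, Section 4 treats the two measurement error models, and Section 5 concludes.

**Notation.** Put $M=d_1d_2$ and $D=(\sqrt{d_1}+\sqrt{d_2})^2$. We identify matrices with vectors in $\mathbb R^M$ when a covariance acts on them. Singular values $\sigma_j(B)$ are in decreasing order and padded with zeros. Define
$$\|B\|_{[j]}=\Big(\sum_{i\le j}\sigma_i(B)^2\Big)^{1/2},\qquad e_a(B)=\Big(\sum_i(\sigma_i(B)-a)_+^2\Big)^{1/2}.$$
The first is the maximum of $\langle B,\Delta\rangle$ over $\operatorname{rank}\Delta\le j$ and $\|\Delta\|_F\le1$. The second is the Frobenius distance from $B$ to the operator norm ball of radius $a$. Hence
$$|\langle B,\Delta\rangle|\le a\|\Delta\|_*+e_a(B)\|\Delta\|_F,\qquad \|B\|_{[j]}\le a\sqrt j+e_a(B).\tag{2}$$
Grouping singular values into consecutive blocks gives
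$$\Delta=\sum_i\Delta_i,\qquad \operatorname{rank}\Delta_i\le k,\qquad \sum_i\|\Delta_i\|_F\le\|\Delta\|_F+\|\Delta\|_*/\sqrt k.\tag{3}$$

## 2 Problem setup

### 2.1 The nonconvex estimator

We consider the problem
$$\min_{\Theta\in\Omega}\Psi(\Theta),\qquad \Psi=\mathcal L+\mathcal P,\qquad \mathcal P(\Theta)=\sum_jp(\sigma_j(\Theta)),\qquad\Omega=\{\|\Theta\|_*\le\omega\}.$$
The loss $\mathcal L$ is differentiable, and $\Theta^*\in\Omega$ has rank $r\ge1$. We write $\Omega_k$ for the matrices in $\Omega$ of rank at most $k$.

**Assumption 1.** The function $p$ is nondecreasing and concave on $[0,\infty)$, with $p(0)=0$ and $p'(0)=\lambda>0$. Its derivative is $\mu$-Lipschitz.

This covers the nuclear norm and every penalty allowed in [10]. The latter also satisfy $p'=0$ on some $[\nu,\infty)$, and $r_2$ counts the singular values of $\Theta^*$ in $(0,\nu)$.

By [9], $\mathcal P+\frac\mu2\|\cdot\|_F^2$ is convex. At a matrix with compact singular value decomposition $\Theta=U\operatorname{diag}(\sigma_j)V^\top$, its subdifferential is $\mu\Theta+\partial\mathcal P(\Theta)$, where
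$$\partial\mathcal P(\Theta)=\{U\operatorname{diag}(p'(\sigma_j))V^\top+W:\ U^\top W=0,\ WV=0,\ \|W\|_{\rm op}\le\lambda\}.$$
A point $\Theta\in\Omega$ is *stationary* if some $S\in\partial\mathcal P(\Theta)$ satisfies $\langle\nabla\mathcal L(\Theta)+S,\Theta'-\Theta\rangle\ge0$ for all $\Theta'\in\Omega$. Equivalently, there is $\eta\ge0$ with $\eta(\omega-\|\Theta\|_*)=0$ and
$$-\nabla\mathcal L(\Theta)=U\operatorname{diag}(p'(\sigma_j)+\eta)V^\top+W,\quad U^\top W=0,\quad WV=0,\quad\|W\|_{\rm op}\le\lambda+\eta.\tag{4}$$

### 2.2 Regularity conditions

The first definition is taken from [10].

**Definition 1.** The loss satisfies LSC$(\alpha_1,\tau)$ if, for all $\Delta$,
$$\langle\nabla\mathcal L(\Theta^*+\Delta)-\nabla\mathcal L(\Theta^*),\Delta\rangle\ge\alpha_1\|\Delta\|_F^2-\tau\|\Delta\|_*^2.$$
It satisfies RSC$(\alpha_2)$ if $\mathcal L(\Theta+\Delta)-\mathcal L(\Theta)-\langle\nabla\mathcal L(\Theta),\Delta\rangle\ge\alpha_2\|\Delta\|_F^2$ whenever $\sum_{j>2r}\sigma_j(\Delta)\le7\sum_{j\le2r}\sigma_j(\Delta)$.

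**Definition 2.** The loss is $(\alpha,\beta,k)$-*regular* if it is $C^2$ near the matrices of rank at most $2k$ and, for all $\Theta,\Delta,\Delta'$ of rank at most $2k$,
$$\nabla^2\mathcal L(\Theta)[\Delta,\Delta]\ge\alpha\|\Delta\|_F^2,\qquad|\nabla^2\mathcal L(\Theta)[\Delta,\Delta']|\le\beta\|\Delta\|_F\|\Delta'\|_F.$$

Let $U^*,V^*$ hold the $r$ singular vectors of $\Theta^*$, and put
$$\Pi_\perp B=(I-U^*U^{*\top})B(I-V^*V^{*\top}),\qquad \Pi B=B-\Pi_\perp B,\qquad S_0=U^*\operatorname{diag}\big(p'(\sigma_j(\Theta^*))\big)V^{*\top}.$$
Then $\Pi B$ has rank at most $2r$, and $\|\Pi B\|_F\le\sqrt{2r}\|B\|_{\rm op}$. Fix $\kappa\in(0,1/8]$ and set
$$\mathcal E=e_{(1-\kappa)\lambda}(\nabla\mathcal L(\Theta^*)),\qquad\mathcal B=3\lambda\sqrt r+\mathcal E.$$
Write $\nabla\mathcal L(\Theta^*)=G_0+G_1$ with $\|G_0\|_{\rm op}\le(1-\kappa)\lambda$ and $\|G_1\|_F=\mathcal E$. Then
$$S^*:=S_0-\Pi_\perp G_0\in\partial\mathcal P(\Theta^*),\qquad\|\nabla\mathcal L(\Theta^*)+S^*\|_F\le\mathcal B.\tag{5}$$

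We close the section with two lemmas. The second adapts the counting of large singular values in [15].

**Lemma 1.** Let $\Theta$ be stationary and $\Delta=\Theta-\Theta^*$. For every $S\in\partial\mathcal P(\Theta^*)$,
$$\langle\nabla\mathcal L(\Theta)-\nabla\mathcal L(\Theta^*),\Delta\rangle-\mu\|\Delta\|_F^2\le-\langle\nabla\mathcal L(\Theta^*)+S,\Delta\rangle.\tag{6}$$
If $\Theta'$ is stationary for another loss $\mathcal L'$ and $E=\Theta'-\Theta$, then
$$\langle\nabla\mathcal L(\Theta')-\nabla\mathcal L(\Theta),E\rangle-\mu\|E\|_F^2\le\langle\nabla\mathcal L(\Theta')-\nabla\mathcal L'(\Theta'),E\rangle.\tag{7}$$

*Proof.* Convexity of $\mathcal P+\frac\mu2\|\cdot\|_F^2$ gives $\langle S_1-S_2,\Theta_1-\Theta_2\rangle\ge-\mu\|\Theta_1-\Theta_2\|_F^2$ for $S_i\in\partial\mathcal P(\Theta_i)$. For (6), combine this with stationarity tested at $\Theta^*$. For (7), combine it with the two stationarity inequalities, each tested at the other point. ∎

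**Lemma 2.** Suppose that $\Theta=U\operatorname{diag}(\sigma_i)V^\top$ satisfies $-U^\top\nabla\mathcal L(\Theta)V=\operatorname{diag}(p'(\sigma_i)+\eta)$ with $\eta\ge0$. Then, for $r<j\le\operatorname{rank}\Theta$,
$$\kappa\lambda\sqrt{j-r}\le\mathcal E+\mu\|\Theta-\Theta^*\|_F+\|\nabla\mathcal L(\Theta)-\nabla\mathcal L(\Theta^*)\|_{[j]}.$$

*Proof.* Since $p'(t)+\mu t\ge\lambda$, we have $\sigma_j(\mu\Theta-\nabla\mathcal L(\Theta))\ge\lambda$. This matrix equals $\mu\Theta^*-G_0+E$, where
$$E=\mu(\Theta-\Theta^*)-G_1-\nabla\mathcal L(\Theta)+\nabla\mathcal L(\Theta^*).$$
Weyl's inequality gives $\sigma_{j-r}(E)\ge\kappa\lambda$. Thus $\|E\|_{[j]}\ge\kappa\lambda\sqrt{j-r}$, and the triangle inequality finishes the proof. ∎

## 3 Main results for a general loss

The results of this section are deterministic. We begin with the correct form of (1).

**Theorem 1.** Let Assumption 1 and LSC$(\alpha_1,\tau)$ hold, and let $\tilde\Theta$ be any stationary point.

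(i) Assume, as in [10], that RSC$(\alpha_2)$ holds, $\min\{\alpha_1,2\alpha_2\}>\mu$ and $\lambda\ge2\max\{\|\nabla\mathcal L(\Theta^*)\|_{\rm op},4\omega\tau\}$. Then
$$\|\tilde\Theta-\Theta^*\|_F\le\frac{\|\Pi\nabla\mathcal L(\Theta^*)+S_0\|_F}{2\alpha_2-\mu}.$$
For the penalties of [10], $\|S_0\|_F\le\sqrt{r_2}\lambda$.

(ii) Assume instead only that $\alpha_1>\mu+4r\tau$ and $\lambda\ge2\omega\tau$. Then
$$\|\tilde\Theta-\Theta^*\|_F\le\frac{\big(\|\Pi\nabla\mathcal L(\Theta^*)+S_0\|_F^2+e_{\lambda-2\omega\tau}(\Pi_\perp\nabla\mathcal L(\Theta^*))^2\big)^{1/2}}{\alpha_1-\mu-4r\tau}.$$

*Proof.* Put $\Delta=\tilde\Theta-\Theta^*$ and $b=\|\Pi_\perp\Delta\|_*$. Choose $W=\Pi_\perp W$ with $\|W\|_{\rm op}\le1$ and $\langle W,\Delta\rangle=b$. LSC and (6), with $S=S_0+\lambda W$, give
$$(\alpha_1-\mu)\|\Delta\|_F^2-\tau\|\Delta\|_*^2\le-\langle\nabla\mathcal L(\Theta^*)+S_0,\Delta\rangle-\lambda b.\tag{8}$$

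(i) Let $a_1$ be the sum of the $2r$ largest singular values of $\Delta$, and $a_2$ the sum of the others. Then $b\ge a_2$, because $\Pi\Delta$ has rank at most $2r$. Also $|\langle S_0,\Delta\rangle|\le\lambda a_1$ and $\tau\|\Delta\|_*\le2\omega\tau\le\lambda/4$. So (8) yields $0\le\frac34(a_1+a_2)+a_1-a_2$, that is, $a_2\le7a_1$.

Apply RSC at $(\Theta^*,\Delta)$ and at $(\tilde\Theta,-\Delta)$. This bounds the left side of (6) below by $(2\alpha_2-\mu)\|\Delta\|_F^2$. Now take $S=S_0-\Pi_\perp\nabla\mathcal L(\Theta^*)$ in (6).

(ii) We have $\|\Delta\|_*\le\sqrt{2r}\|\Delta\|_F+b$ and $b=\|\Pi_\perp\tilde\Theta\|_*\le\omega$. Hence
$$\|\Delta\|_*^2\le4r\|\Delta\|_F^2+2\omega b.\tag{9}$$
Insert (9) in (8) and split the inner product along $\Pi$ and $\Pi_\perp$. Apply (2) to the second part with $a=\lambda-2\omega\tau$, and conclude by the Cauchy–Schwarz inequality. ∎

**Remark 1.** The bound (1) is false. Take MCP with $\mu<1$, and let
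$$\Theta^*=ae_1e_1^\top,\qquad Y=\Theta^*+\tfrac\lambda2e_1e_2^\top,\qquad \mathcal L(\Theta)=\tfrac12\|\Theta-Y\|_F^2,$$
where $e_1,e_2$ are coordinate vectors, $a\ge\max\{\nu,\mu\}$ and $\omega\ge\|Y\|_*$. The hypotheses of (i) hold with $\alpha_1=2\alpha_2=1$ and $\tau=\lambda/(8\omega)$. The rank-one matrix $Y$ is stationary and has error $\lambda/2$, while the right side of (1) is zero. Part (i) gives $\lambda/(2(1-\mu))$, which is sharp as $\mu\to0$. The proof in [10] treats $U^*U^{*\top}BV^*V^{*\top}+\Pi_\perp B$ as all of $B$, and so loses two off-diagonal blocks.

To identify the stationary point, we need uniqueness and stability.

**Theorem 2.** Let Assumption 1 hold, and let $\mathcal L$ be $(\alpha,\beta,k)$-regular with $\alpha>\mu$, $k\ge2r$ and
$$12\beta\mathcal B\le(\alpha-\mu)\kappa\lambda\sqrt k.\tag{10}$$

(i) There is exactly one stationary point $\hat\Theta$ of rank at most $k$. It satisfies $\|\hat\Theta-\Theta^*\|_F\le m:=2\mathcal B/(\alpha-\mu)$ and
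$$\Psi(\Theta)\ge\Psi(\hat\Theta)+\tfrac{\alpha-\mu}2\|\Theta-\hat\Theta\|_F^2\qquad(\Theta\in\Omega_k).\tag{11}$$

(ii) If $\Theta'\in\Omega_k$ is stationary for another loss $\mathcal L'$, then
$$(\alpha-\mu)\|\Theta'-\hat\Theta\|_F\le\|\nabla\mathcal L(\Theta')-\nabla\mathcal L'(\Theta')\|_{[2k]}.$$

(iii) Suppose also that $\mathcal L$ is quadratic and satisfies LSC$(\alpha,\tau)$, with $8r\tau\le\alpha-\mu$ and $4\omega\tau\le\kappa\lambda$. Then $\hat\Theta$ is the only stationary point in $\Omega$.

Parts (i) and (ii) use $\mathcal L$ only near the matrices of rank at most $2k$.

*Proof.* (i) Let $\hat\Theta$ minimize $\Psi$ over the compact set $\Omega_k$, and put $\Delta=\hat\Theta-\Theta^*$. Regularity and (5) give
$$0\ge\Psi(\hat\Theta)-\Psi(\Theta^*)\ge\tfrac{\alpha-\mu}2\|\Delta\|_F^2-\mathcal B\|\Delta\|_F.$$
Thus $\|\Delta\|_F\le m$.

The point $\hat\Theta$ also minimizes $\Psi$ among the matrices of $\Omega$ whose column and row spaces lie in its own. Condition (4) for that smaller problem is the hypothesis of Lemma 2. If $\hat\Theta$ had rank $k$, then Lemma 2, the bound $\mathcal E\le\beta m/2$ and (10) would give
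$$\kappa\lambda\sqrt{k/2}\le4\beta m\le\tfrac23\kappa\lambda\sqrt k,\tag{12}$$
which is impossible. So $\operatorname{rank}\hat\Theta<k$.

We may therefore enlarge the column and row spaces by arbitrary unit vectors $a$ and $a'$, and $\hat\Theta$ still minimizes the restricted problem. Its multiplier $\eta$ in (4) does not depend on $a,a'$: it is determined by $U^\top\nabla\mathcal L(\hat\Theta)V$, and is zero if $\hat\Theta=0$. Consequently
$$W=-\nabla\mathcal L(\hat\Theta)-U\operatorname{diag}(p'(\sigma_j)+\eta)V^\top$$
satisfies $|a^\top Wa'|\le\lambda+\eta$. Moreover, $a^\top Wa'=0$ when $a\in\operatorname{col}U$ or $a'\in\operatorname{col}V$. This is (4), so $\hat\Theta$ is stationary.

Regularity and weak convexity of $\mathcal P$ give (11) at any stationary point in $\Omega_k$. There is therefore only one.

(ii) This follows from (7) and regularity.

(iii) Let $\tilde\Theta$ be stationary, and take $\Delta,b,W$ as in the proof of Theorem 1. Use $S=S^*+\kappa\lambda W$ in (6). With (5) and (9), this gives
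$$\tfrac{\alpha-\mu}2\|\Delta\|_F^2+\tfrac{\kappa\lambda}2b\le\mathcal B\|\Delta\|_F.$$
Hence $\|\Delta\|_F\le m$ and, by (10), $b\le\mathcal B^2/(\kappa\lambda(\alpha-\mu))\le m\sqrt k/2$. It follows that $\|\Delta\|_*\le\frac32m\sqrt k$. The Hessian is constant, so (3) gives $\|\nabla\mathcal L(\tilde\Theta)-\nabla\mathcal L(\Theta^*)\|_{[k]}\le\frac52\beta m$. If $\operatorname{rank}\tilde\Theta\ge k$, Lemma 2 again leads to (12). So $\tilde\Theta\in\Omega_k$, and $\tilde\Theta=\hat\Theta$. ∎

## 4 Consequences for errors-in-variables matrix regression

Let $y_i=\langle X_i,\Theta^*\rangle+\epsilon_i$ for $i\le N$, with independent $X_i\sim\mathcal N(0,\Sigma_x)$ and $\epsilon_i\sim\mathcal N(0,\sigma_\epsilon^2)$. We observe $y_i$ and $Z_i=X_i+W_i$ in one of the two models of [10].

(a) *Additive noise.* The $W_i\sim\mathcal N(0,\Sigma_w)$ are independent of everything else, and $\hat\Sigma_w=\Sigma_w$ is known. Clean covariates, $\Sigma_w=0$, are allowed.

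(b) *Missing data.* Each entry of $X_i$ is independently set to zero with probability $\rho$, and $Z_i$ is the result divided by $1-\rho$. Then $W_i$ has covariance $\Sigma_w=\frac\rho{1-\rho}\operatorname{diag}\Sigma_x$. We put $\hat\Sigma_w=\rho\operatorname{diag}\big(N^{-1}\sum_i\operatorname{vec}(Z_i)\operatorname{vec}(Z_i)^\top\big)$.

Up to an additive constant, the corrected loss of [10, 13] is
$$\mathcal L_N(\Theta)=\frac1{2N}\sum_i(\langle Z_i,\Theta\rangle-y_i)^2-\frac12\langle\hat\Sigma_w\Theta,\Theta\rangle.$$
Put $\Sigma=\Sigma_x+\Sigma_w$ and define the affine map
$$u(\Theta)=\big(\Sigma_x^{1/2}(\Theta-\Theta^*),\ \Sigma_w^{1/2}\Theta,\ \sigma_\epsilon\big)=u^*+A(\Theta-\Theta^*)\in\mathbb R^q,\qquad q=2M+1.$$
Thus $\|u(\Theta)\|^2$ is the variance of a residual, $A^\top A=\Sigma$ and $A^\top u^*=\Sigma_w\Theta^*$. Let
$$\sigma=\|u^*\|,\qquad \bar s=\lambda\sqrt{N/D}.$$

**Assumption 2.** We have $\|\Sigma\|_{\rm op}=1$, $\ \Sigma_x\succeq(\mu+4\kappa)I$, $\ 0<\sigma\le(1-4\kappa)\bar s$, and $N\ge C_0rD$.

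The first condition is a normalization. The third asks that $\lambda$ exceed $\sigma\sqrt{D/N}$ by a fixed factor, which may be arbitrarily close to one.

Assumptions 1 and 2 are in force from now on, and all constants depend only on $\kappa$. Two small constants $\delta$ and $c_1\le\kappa$ are fixed in the proofs, and the large constant $C_0$ is chosen last. We set
$$k=\lfloor\delta^2N/D\rfloor.$$
In the proofs we rescale $\Theta$ and $y$ so that $\bar s=1$ and $\lambda=\sqrt{D/N}$. This replaces $p(t)$ by $p(\bar st)/\bar s^2$ and preserves $\mu$. The definition of $u$ gives
$$c(\sigma+\|\Theta-\Theta^*\|_F)\le\|u(\Theta)\|\le\sigma+\|\Theta-\Theta^*\|_F.\tag{13}$$

We use Gaussian concentration, Bernstein's inequality and the matrix deviation inequality [23]. The last says the following. If $G$ has $N$ independent isotropic sub-Gaussian rows, then the expected supremum of $|\|Gx\|-\sqrt N|$ over a symmetric set of unit vectors is at most a constant times its Gaussian width. The deviations from this bound are sub-Gaussian.

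A centered Gaussian matrix $B$ with covariance at most $I$ has $\mathbb E\|B\|_{\rm op}\le\sqrt D$. Also $e_{\sqrt D}(B)^2\le\min\{d_1,d_2\}(\|B\|_{\rm op}-\sqrt D)_+^2$. Gaussian concentration therefore gives
$$\mathbb E\,e_{\sqrt D}(B)^2\le D,\qquad\mathbb P\big(e_{\sqrt D}(B)>\sqrt D+x\big)\le e^{-x^2/2}.\tag{14}$$

### 4.1 The equivalent denoiser

Let $H\sim\mathcal N(0,\Sigma)$. Call $(s,\zeta)$ *admissible* if $0<s<(1-\kappa)\bar s$ and $1-c_1\le\zeta\le1$. For such a pair put
$$\mathcal L^{s,\zeta}(\Theta)=\frac\zeta2\|u(\Theta)\|^2-\frac12\langle\Sigma_w\Theta,\Theta\rangle-\frac{\zeta s}{\sqrt N}\langle H,\Theta\rangle,\qquad\Theta^{s,\zeta}=\arg\min_\Omega\,(\mathcal L^{s,\zeta}+\mathcal P).$$
The Hessian $\Sigma_x-(1-\zeta)\Sigma$ lies between $(\mu+3\kappa)I$ and $I$, so this problem is strongly convex. As in the convex theory [4], the two scalars are determined by fixed-point equations:
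$$s=\big(\mathbb E\|u(\Theta^{s,\zeta})\|^2\big)^{1/2},\qquad s(1-\zeta)=N^{-1/2}\,\mathbb E\langle H,\Theta^{s,\zeta}\rangle.\tag{15}$$

**Proposition 1.** The system (15) has exactly one admissible solution $(s,\zeta)$. It satisfies $c\sigma\le s\le(1-2\kappa)\bar s$ and $1-\zeta\le CrD/N$. If an admissible pair $(s',\zeta')$ satisfies both equations up to an error $\eta$, then $|s-s'|+s|\zeta-\zeta'|\le C\eta$.

We write $\Theta^\circ=\Theta^{s,\zeta}$ for this solution.

*Proof.* Let $(s,\zeta)$ be admissible. Put $\gamma=rD/N$ and $\varepsilon^2=\gamma+(1-\zeta)^2$. Since $\nabla\mathcal L^{s,\zeta}(\Theta^*)=-(1-\zeta)A^\top u^*-\zeta sH/\sqrt N$, this loss has
$$\mathcal B\le3\sqrt\gamma+(1-\zeta)+e_{\sqrt D}(H)/\sqrt N.$$
By (5), (6), Lemma 2 and (14),
$$\|\Theta^{s,\zeta}-\Theta^*\|_F^2+\lambda^2\operatorname{rank}\Theta^{s,\zeta}\le C\mathcal B^2,\qquad\mathbb E\mathcal B^2\le C\varepsilon^2.\tag{16}$$
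Let $\Theta,\Theta'$ be the minimizers for two values $H,H'$. Then (7) gives
$$3\kappa\|\Theta-\Theta'\|_F^2\le\zeta sN^{-1/2}\langle H-H',\Theta-\Theta'\rangle.\tag{17}$$
Take $H'$ to be an independent copy of $H$, and let $j=\operatorname{rank}\Theta+\operatorname{rank}\Theta'$. By (17), and then (2), (14) and (16),
$$0\le\frac{\mathbb E\langle H,\Theta\rangle}{s\sqrt N}=\frac{\mathbb E\langle H-H',\Theta-\Theta'\rangle}{2s\sqrt N}\le\frac{\mathbb E\|H-H'\|_{[j]}^2}{6\kappa N}\le C_2\varepsilon^2.$$
By (13) and (16), $c\sigma\le(\mathbb E\|u(\Theta)\|^2)^{1/2}\le\sigma+C\varepsilon$. For small $\gamma$, the map
$$(s,\zeta)\mapsto\Big(\big(\mathbb E\|u(\Theta)\|^2\big)^{1/2},\ 1-\frac{\mathbb E\langle H,\Theta\rangle}{s\sqrt N}\Big)$$
therefore sends $[c\sigma,1-2\kappa]\times[1-2C_2\gamma,1]$ into itself. It is continuous, by strong convexity and dominated convergence. Brouwer's theorem gives a solution $(s,\zeta)$.

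Now compare $\Theta=\Theta^{s,\zeta}$ and $\Theta'=\Theta^{s',\zeta'}$ for the same $H$, with $j$ again the sum of their ranks. By (7),
$$3\kappa\|\Theta-\Theta'\|_F\le|\zeta-\zeta'|\,\|u(\Theta)\|+|\zeta s-\zeta's'|\,\|H\|_{[j]}/\sqrt N.$$
Put $\Lambda^2=\mathbb E\|\Theta-\Theta'\|_F^2$ and $\varepsilon_0^2=\gamma+c_1^2$. We have $\mathbb E\|H\|_{[j]}^2\le C\varepsilon_0^2N$. The last display and the two equations (15) give
$$\Lambda\le C\big(s|\zeta-\zeta'|+\varepsilon_0|s-s'|\big),\qquad|s-s'|\le\Lambda+\eta,\qquad s|\zeta-\zeta'|\le c_1|s-s'|+C\varepsilon_0\Lambda+\eta.$$
The constants $C$ here do not depend on $c_1$. For small $\varepsilon_0$ we obtain $\Lambda\le C\eta$, and the stability claim follows. Taking $\eta=0$ gives uniqueness. ∎

### 4.2 Additive noise

In model (a) the vector of residuals is $Gu(\Theta)$, where $G\in\mathbb R^{N\times q}$ is standard Gaussian. Let $\xi=(G,h,g,z)$, with independent standard Gaussian $h\in\mathbb R^N$, $g\in\mathbb R^q$ and $z\in\mathbb R$. For $0\le t\le\pi/2$ define
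$$R_t(u)=\big\|\cos t\,Gu+\sin t\,\|u\|h\big\|+\sin t\,g^\top u+\cos t\,z\|u\|,$$
$$\mathcal L_t(\Theta)=\frac{R_t(u(\Theta))^2}{2N}-\frac12\langle\Sigma_w\Theta,\Theta\rangle.$$
At $t=0$ and $z=0$ this is $\mathcal L_N$. At $t=\pi/2$ it does not involve $G$.

Let $\bar u=u^*/\sigma$, and let $\bar v$ be the unit vector along $\cos t\,G\bar u+\sin t\,h$. Put
$$g_t=(I-\bar u\bar u^\top)(\cos t\,G^\top\bar v+\sin t\,g),\qquad\mathcal U=\{au^*+A\Delta:\ a\in\mathbb R,\ \operatorname{rank}\Delta\le7k\}.$$
For $\ell=1,2$ and a sufficiently large constant $C_1$, let $\mathcal G_t(\ell)$ be the set of $\xi$ satisfying:

* (G1) $\big|\|Gu+bh\|-\sqrt N\big|+|g^\top u|\le\ell C_1\delta\sqrt N$ whenever $u\in\mathcal U$ and $\|u\|^2+b^2=1$;
* (G2) $|z|+|R_t(\bar u)-\sqrt N|+e_{\sqrt D}(A^\top g_t)\le\ell\delta^2\sqrt N$;
* (G3) $\|\xi\|\le\ell N^2$.

Call a deterministic $C^2$ function $\varphi$ *small* if $\|\nabla\varphi\|_F\le\delta^2$ and $\|\nabla^2\varphi\|_{\rm op}\le\delta$ everywhere. Let
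$$K=\Omega_k\cap\{\|\Theta-\Theta^*\|_F\le1\}.$$
The next two propositions are stated in the scaling $\bar s=1$.

**Proposition 2.** For each $t$, the set $\mathcal G_t(1)$ has probability at least $1-Ce^{-cN}$, and its $N^{-2}$-neighbourhood lies in $\mathcal G_t(2)$. If $\xi\in\mathcal G_t(2)$ and $\varphi$ is small, then $\mathcal L_t+\varphi$ is $(\mu+2\kappa,2,k)$-regular and satisfies (10). Its stationary point in $\Omega_k$ lies in $K$.

*Proof.* If $u=au^*+A\Delta$ and $\|u\|\le1$, the first block of $u$ shows that $\|\Delta\|_F\le C$. Then $|a|\sigma\le C$ as well. The index set in (G1) therefore has Gaussian width at most $C\sqrt{kD}\le C\delta\sqrt N$. This gives (G1) with the stated probability, with $C_1$ independent of $\delta$.

The variable $R_t(\bar u)$ is the sum of a $\chi_N$ variable and a standard normal one. The vector $g_t$ is standard Gaussian on $\bar u^\perp$, because $G(I-\bar u\bar u^\top)$ is independent of $\bar v$. So (G2) follows from (14). The dimension of $\xi$ is at most $N^3$, which gives (G3). Near $\mathcal G_t(1)$ the left sides of all three conditions are $CN^{3/2}$-Lipschitz in $\xi$. This proves the claim about the neighbourhood.

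In the rest of this proof, $C$ does not depend on $\delta$. Let $\Theta,\Delta,\Delta'$ have rank at most $2k$. The space $E=\operatorname{span}\{u(\Theta),A\Delta,A\Delta'\}$ lies in $\mathcal U$, and $u(\Theta)\ne0$ by (13). On $E$,
$$R_t(u)/\sqrt N=(\tilde u^\top Q\tilde u)^{1/2}+\sin t\,\bar g^\top u+\cos t\,\bar z\|u\|,\qquad\tilde u=(u\cos t,\ \|u\|\sin t).$$
Here $Q$ is the Gram form of $N^{-1/2}[G\ h]$ on $E\times\mathbb R$, $\bar g$ is the projection of $g/\sqrt N$ onto $E$, and $\bar z=z/\sqrt N$.

The triple $(Q,\bar g,\bar z)$ is within $C\delta$ of $(I,0,0)$, where the expression equals $\|u\|$. Half its square is homogeneous of degree two in $u$ and smooth in all arguments near $\|u\|=1$. Since $\dim E\le3$, compactness shows that its Hessian in $u$ is within $C\delta$ of the identity. Thus
$$\big|\nabla^2\mathcal L_t(\Theta)[\Delta,\Delta']-\langle\Sigma_x\Delta,\Delta'\rangle\big|\le C\delta\|\Delta\|_F\|\Delta'\|_F.\tag{18}$$
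This gives regularity for small $\delta$.

With $a=R_t(\bar u)/\sqrt N$, Euler's identity gives $\nabla R_t(u^*)=a\sqrt N\bar u+g_t$. Hence
$$\nabla\mathcal L_t(\Theta^*)=(a^2-1)A^\top u^*+a\sigma A^\top g_t/\sqrt N.$$
By (G2), $a\sigma\le1-\kappa$, and $\mathcal L_t+\varphi$ has $\mathcal B\le3\sqrt{rD/N}+C\delta^2$. On the other hand, $\lambda\sqrt k\ge\delta/2$. So (10) holds, and $m\le1$, when $\delta$ is small and $C_0$ is large. ∎

Let $\Theta_t(\xi)$ be the stationary point of $\mathcal L_t$ in $\Omega_k$ if $\xi\in\mathcal G_t(1)$, and $\Theta^*$ otherwise. The next proposition is the key step.

**Proposition 3.** The Wasserstein-1 distance, in Frobenius norm, between the laws of $\Theta_0$ and $\Theta_{\pi/2}$ is at most $Ce^{-cN}$.

*Proof.* Fix a small $\varphi$ and put $\Phi_t^\varphi=\min_K(\mathcal L_t+\varphi+\mathcal P)$.

*Step 1: the derivative in $t$.* For $u\ne0$ and a unit vector $v\in\mathbb R^N$, define a vector in the space of $\xi$ by
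$$b_t(u,v)=\cos t\,(vu^\top,0,0,\|u\|)+\sin t\,(0,\|u\|v,u,0).$$
Then $R_t(u)=\max_{\|v\|=1}\langle b_t(u,v),\xi\rangle$. Writing $\dot b_t=\partial_tb_t$, we compute
$$\langle b_t(u',v'),\dot b_t(u,v)\rangle=-\sin t\cos t\,\big(\|u\|\|u'\|-u^\top u'\big)\big(1-v^\top v'\big).\tag{19}$$

For $\xi$ in the interior of $\mathcal G_t(2)$, let $\hat\Theta$ be the minimizer in $\Phi_t^\varphi$. Let $u=u(\hat\Theta)$, and let $v$ attain $R_t(u)$. By Theorem 2(ii), these are locally Lipschitz functions of $\xi$. So is the vector field
$$Y(\xi)=N^{-1}R_t(u)\,\dot b_t(u,v).$$
As a function of $t'$, the objective at the fixed point $\hat\Theta$ touches $\Phi_{t'}^\varphi$ from above at $t'=t$. Hence $\partial_t\Phi^\varphi_t=\langle Y(\xi),\xi\rangle$ wherever this derivative exists.

*Step 2: $Y$ has zero divergence.* Fix $\xi$ at which $(u,v)$ is differentiable. Let $\mathcal V$ be the span of $\dot b_t(u,v)$ and its first derivatives along the manifold $(\mathbb R^q\setminus\{0\})\times S^{N-1}$. The Jacobian $J$ of $Y$ has range in $\mathcal V$.

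Each of the last two factors in (19) vanishes to second order at $(u',v')=(u,v)$. So, for $n\in\mathcal V$, the function $(u',v')\mapsto\langle b_t(u',v'),n\rangle$ vanishes at $(u,v)$ together with its first derivatives along the manifold.

Replace $\xi$ by $\xi+\varepsilon n$, with $\varepsilon$ small. The coefficient of the affine function $v'\mapsto\langle b_t(u,v'),\xi\rangle$ changes by a multiple of $v$, so $v$ remains its maximizer. It follows that $R_t(u)$ and $\nabla R_t(u)=\nabla_u\langle b_t(u,v),\xi\rangle$ do not change. Thus $\hat\Theta$ remains stationary. By Theorem 2(i) it remains the minimizer, and so $Y(\xi+\varepsilon n)=Y(\xi)$.

Hence $J$ vanishes on $\mathcal V$. Therefore $J^2=0$, and $\operatorname{div}Y=\operatorname{tr}J=0$.

*Step 3: integration by parts.* Let $\chi(\xi)=(1-2N^2\operatorname{dist}(\xi,\mathcal G_t(1)))_+$. The field $\chi Y$ is Lipschitz with compact support. Gaussian integration by parts and Step 2 give
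$$\mathbb E[\chi\langle Y,\xi\rangle]=\mathbb E\langle\nabla\chi,Y\rangle.$$
Both $\nabla\chi$ and $1-\chi$ vanish almost everywhere on $\mathcal G_t(1)$. Moreover, $\|\nabla\chi\|\le2N^2$, $\|Y\|\le C\|\xi\|/N$, and $t\mapsto\Phi_t^\varphi$ is $C\|\xi\|^2/N$-Lipschitz for every $\xi$. The moments of $\|\xi\|$ are bounded by polynomials in $N$. So Proposition 2 gives $|\mathbb E\,\partial_t\Phi^\varphi_t|\le Ce^{-cN}$ for almost every $t$. Integrating,
$$|\mathbb E\Phi_0^\varphi-\mathbb E\Phi_{\pi/2}^\varphi|\le Ce^{-cN},\tag{20}$$
uniformly over small $\varphi$.

*Step 4: from values to laws.* Let $f$ be 1-Lipschitz and $0<\varepsilon\le\delta^2$. Convolve $f$ with a Gaussian of covariance $(\varepsilon/\delta)^2I$. This changes $f$ by at most $\varepsilon\sqrt M/\delta\le C\varepsilon N$, and makes $\varepsilon f$ small. Subtract a constant so that $f(\Theta^*)=0$; then $|f|\le1$ on $K$. On $\mathcal G_t(1)$, (11) gives
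$$\varepsilon f(\Theta_t)-\varepsilon^2/(4\kappa)\le\Phi_t^{\varepsilon f}-\Phi_t^0\le\varepsilon f(\Theta_t).$$
Off this set, $|\Phi_t^{\varepsilon f}-\Phi_t^0|\le\varepsilon$. Apply (20) with $\varphi=\varepsilon f$ and with $\varphi=0$. For the original $f$ we obtain
$$|\mathbb Ef(\Theta_0)-\mathbb Ef(\Theta_{\pi/2})|\le C\big(e^{-cN}/\varepsilon+\varepsilon N\big).$$
Choose $\varepsilon=\delta^2e^{-cN/2}$ and use Kantorovich duality. ∎

We can now prove the principal result.

**Theorem 3.** Consider additive noise, under Assumptions 1 and 2.

(i) With probability at least $1-Ce^{-cN}$, the loss $\mathcal L_N$ has exactly one stationary point $\hat\Theta$ of rank at most $k$. If $\omega\le\lambda k/4$, then on the same event it has no other stationary point.

(ii) Set $\hat\Theta=0$ when no such unique point exists. The data and $H$ can be defined on one probability space so that
$$\mathbb P\Big(\|\hat\Theta-\Theta^\circ\|_F>C\bar s\sqrt{x/N}\Big)\le Ce^{-x}\qquad(1\le x\le cN).\tag{21}$$
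The same bound holds for $|f(\hat\Theta)-\mathbb Ef(\Theta^\circ)|$ whenever $f$ is 1-Lipschitz in Frobenius norm.

*Proof.* (i) Setting $z=0$ preserves $\mathcal G_0(1)$ and turns $\mathcal L_0$ into $\mathcal L_N$. So Theorem 2(i) applies on this event. By (3) and (18), $\mathcal L_N$ satisfies LSC$(\mu+2\kappa,\kappa/k)$ when $\delta$ is small. Since $k\ge4r$, Theorem 2(iii) applies if $\omega\le\lambda k/4$.

(ii) We compare $\hat\Theta$ with $\Theta_0$, and then $\Theta_{\pi/2}$ with $\Theta^\circ$. First,
$$\mathcal L_0-\mathcal L_N=\frac zN\|u\|\|Gu\|+\frac{z^2}{2N}\|u\|^2.$$
On $\mathcal G_0(1)$, condition (G1) bounds the $[2k]$-norm of its gradient on $K$ by $C|z|/\sqrt N$. Theorem 2(ii) gives
$$\|\hat\Theta-\Theta_0\|_F\le C|z|/\sqrt N.\tag{22}$$

Next, construct $\Theta^\circ$ from $H=-A^\top g$, and write $u=u(\Theta^\circ)$. By (17), $g\mapsto\Theta^\circ$ is $Cs/\sqrt N$-Lipschitz. Gaussian concentration and the first equation of (15) show that, with probability at least $1-Ce^{-x}$,
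$$\big|\|u\|-s\big|\le Cs\sqrt{x/N},\qquad\big|\|h\|-\sqrt N\big|\le C\sqrt x.\tag{23}$$

For a small constant $c'$, the set $\mathcal H=\{g:e_{\sqrt D}(H)\le c'\sqrt N,\ \|u\|\le2s\}$ has probability at least $1-Ce^{-cN}$. On it, $\operatorname{rank}\Theta^\circ\le k$ by (16), and $\|H\|_{[2k]}\le C\sqrt N$ by (2). For $g,g'\in\mathcal H$, with primes marking the quantities built from $g'$,
$$|g^\top u-g'^\top u'|\le\|g-g'\|\|u\|+\|H'\|_{[2k]}\|\Theta^\circ-\Theta^{\circ\prime}\|_F\le Cs\|g-g'\|.$$
Extend $g\mapsto g^\top u$ from $\mathcal H$ to a $Cs$-Lipschitz function on $\mathbb R^q$. The function and its extension have second moments at most $s^2$ times a polynomial in $N$. Their means therefore differ by at most $Cse^{-cN}$. The second equation of (15) reads $\mathbb E\,g^\top u=-(1-\zeta)s\sqrt N$. So, with probability at least $1-Ce^{-x}$,
$$|g^\top u+(1-\zeta)s\sqrt N|\le Cs\sqrt x.\tag{24}$$

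Let $R=R_{\pi/2}(u)=\|u\|\|h\|+g^\top u$. By (23) and (24), $|R/\sqrt N-\zeta s|\le Cs\sqrt{x/N}$. Direct differentiation gives
$$(\nabla\mathcal L_{\pi/2}-\nabla\mathcal L^{s,\zeta})(\Theta^\circ)=\Big(\frac{R\|h\|}{N\|u\|}-\zeta\Big)A^\top u-\Big(\frac R{\sqrt N}-\zeta s\Big)\frac H{\sqrt N}.$$
For $x\le cN$, its $[2k]$-norm is at most $Cs\sqrt{x/N}$. On $\mathcal G_{\pi/2}(1)$, Theorem 2(ii) then yields
$$\|\Theta_{\pi/2}-\Theta^\circ\|_F\le Cs\sqrt{x/N}.\tag{25}$$

By Proposition 3 and the gluing lemma, there are two copies $\xi,\xi'$ with $\mathbb E\|\Theta_0(\xi)-\Theta_{\pi/2}(\xi')\|_F\le Ce^{-cN}$. Build the data from $\xi$ and $H$ from $\xi'$. Then (22), (25) and Markov's inequality prove (21). The claim about $f$ follows from (21) and Gaussian concentration of $f(\Theta^\circ)$. ∎

**Remark 2.** (i) For the usual tuning $\lambda\asymp\sigma\sqrt{D/N}$, we have $\bar s\asymp\sigma$. Theorem 3 then determines the Frobenius error, the operator norm error and each singular value of $\hat\Theta$ to within $O(\sigma/\sqrt N)$. This is smaller than the bound $\sqrt r\lambda$ by a factor of order $\sqrt{rD}$.

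(ii) Up to a constant, $\omega\le\lambda k/4$ is the condition $\lambda\ge8\omega\tau$ of [10], with $\tau\asymp D/N$. It serves only to exclude stationary points of high rank.

(iii) The order $N^{-1/2}$ in (21) cannot be lowered in general. Take $d_1=d_2=1$, $\Sigma_x=1-\rho$, $\Sigma_w=\rho>0$, fixed $\omega>|\Theta^*|>0$, and MCP with $\lambda\asymp N^{-1/2}$. Then $\sqrt N(1-\rho)(\hat\Theta-\Theta^*)$ is asymptotically normal with variance $\sigma^2+\rho^2\Theta^{*2}$. For $\Theta^\circ$ the corresponding variance is $\sigma^2$.

### 4.3 Missing data

In model (b) the residuals need not be close to Gaussian, because a few entries of $\Theta^*$ may carry most of its norm. The denoiser nevertheless remains valid.

**Theorem 4.** Consider a sequence of missing data problems with $D\to\infty$ that satisfy Assumptions 1 and 2 with a fixed $\kappa$. Suppose that $\kappa\le\rho\le1-\kappa$ and $\lambda\ge C_3\sigma\sqrt{D/N}$, for a sufficiently large constant $C_3$. Then the conclusions of Theorem 3(i) hold with probability tending to one. For every sequence of 1-Lipschitz functions $f$,
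$$\bar s^{-1}\big(f(\hat\Theta)-\mathbb Ef(\Theta^\circ)\big)\to0\quad\text{in probability}.$$

*Proof.* We compare with model (a) for the same $\Sigma_x$ and $\Sigma_w$. The two objectives are denoted by $\Psi^{\rm mis}$ and $\Psi^{\rm add}$.

*Step 1: regularity.* Write $(x,w,\epsilon)$ for one vectorized observation. In model (b), $w_j=x_jb_j$. The $b_j$ are independent of $x$ and of each other, bounded and centered, with variance $\rho/(1-\rho)$. Conditioning on them shows that $w$ is $C$-sub-Gaussian. Also $\Sigma_w\succeq cI$, so $\|\Theta^*\|_F\le C\sigma$.

Bernstein's inequality, with a union bound over entries or over nets of the two unit spheres, gives
$$\|\hat\Sigma_w-\Sigma_w\|_{\rm op}\le C\sqrt{(\log D)/N},\qquad\|\nabla\mathcal L_N(\Theta^*)\|_{\rm op}\le C\sigma\sqrt{D/N}$$
with probability tending to one. Thus $\mathcal E=0$. The matrix deviation inequality and polarization give (18) for $\mathcal L_N$. Taking $\delta$ small enough for both models, we can apply Theorem 2 as before. In particular, $\hat\Theta$ minimizes $\Psi^{\rm mis}$ on $K$.

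We claim that, for all deterministic 1-Lipschitz $\varphi$,
$$\min_K(\Psi^{\rm mis}+\varphi)-\min_K(\Psi^{\rm add}+\varphi)\to0\quad\text{in probability}.\tag{26}$$

*Step 2: discretization.* We may replace $\hat\Sigma_w$ by $\Sigma_w$. Both objectives then have the form $\frac1{2N}\sum_i\psi_i(\Theta)^2+F(\Theta)$, with the same deterministic $F$. Here $\psi_i(\Theta)$ is the $i$th residual, which is $C$-sub-Gaussian for $\Theta\in K$.

By (18), the gradient bounds and $\lambda\sqrt k\le1$, both objectives are $C$-Lipschitz on $K$ with probability tending to one. At a cost $C\eta$, replace $K$ by an $\eta$-net. Unit matrices of rank at most $k$ have an $\eta$-net of size at most $(9/\eta)^{(d_1+d_2+1)k}$ [3, Lemma 3.1]. So our net can be taken of size at most $e^{C_\eta N}$.

For $\Theta$ in the net, let $S$ index its entries that exceed $N^{-1/8}$ in absolute value. Then $|S|\le CN^{1/4}$. With $\Delta=\Theta-\Theta^*$, write $\mathbb E[\langle x,\Delta\rangle\mid x_S]=a^\top x_S$. Split the residual as $\psi=\psi^0+\psi^1(\Theta)$, where
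$$\psi^0=a^\top x_S+\langle w_S,\Theta_S\rangle-\epsilon,\qquad\psi^1(\Theta)=\langle x,\Delta\rangle-a^\top x_S+\langle w_{S^c},\Theta_{S^c}\rangle.$$
The coefficient vector $(a,\Theta_S)$ has norm at most $C$. In $\psi^0$ only, round it to a $1/N$-net of that ball. All entries of the $X_i$ and $W_i$ are $O(\sqrt{\log N})$ with probability tending to one, so the objectives change uniformly by $o(1)$.

Group the points of the net into cells $Q$ according to $S$ and the rounded vector. There are $e^{o(N)}$ cells. Within a cell, $\psi^0$ does not depend on $\Theta$. For $T>0$, the quantity
$$F_Q=-\frac1{TN}\log\sum_{\Theta\in Q}\exp\Big(-\frac T2\sum_i\psi_i(\Theta)^2-TNF(\Theta)\Big)$$
differs from the minimum over $Q$ by at most $C_\eta/T$.

*Step 3: concentration.* Including observation $i$ in the sum changes $F_Q$ by $-(TN)^{-1}\log V$, where
$$V=\int e^{-T\psi_i(\Theta)^2/2}\,d\pi(\Theta)$$
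and $\pi$ is a probability measure on $Q$ that depends only on the other observations. Jensen's inequality gives
$$0\le-\log V\le\frac T2\int\psi_i^2\,d\pi.\tag{27}$$
So the Doob martingale differences of $F_Q$ are conditionally sub-exponential with parameter $C/N$. Hence $\mathbb P(|F_Q-\mathbb EF_Q|>\varepsilon)\le2e^{-cN\varepsilon^2}$ for $\varepsilon\le1$. A union bound gives $\max_Q|F_Q-\mathbb EF_Q|\to0$ in probability, in both models.

*Step 4: replacing the small entries.* In $\psi^1$, replace $w_{S^c}$ by an independent Gaussian vector with the same covariance. Do this one observation at a time.

Let $\vartheta$ be a linear combination, with fixed coefficients, of a fixed number of vectors $\Theta_{S^c}$ with $\Theta\in Q$. Then $\|\vartheta\|_2=O(1)$ and $\|\vartheta\|_\infty=O(N^{-1/8})$. Given $(x,b_S,\epsilon)$, the sum $\sum_{j\notin S}x_jb_j\vartheta_j$ has independent centered terms. The sum of their third absolute moments has expectation $O(N^{-1/8})$. The conditional variance has mean $\langle\Sigma_w\vartheta,\vartheta\rangle$ and variance $O(\sum_j\vartheta_j^4)=o(1)$. So the conditional characteristic function differs from the Gaussian one by $o(1)$ in $L^1$.

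Now $\mathbb EV^l$ is an average of terms $\mathbb E\exp(-\frac T2\sum_{j\le l}\psi(\Theta_j)^2)$. Each of these is a Gaussian integral of a joint characteristic function. Thus each moment of $V$ changes by $o(1)$ under the replacement, uniformly in $Q$ and $\pi$.

By (27), $\mathbb E(\log V)^2\le CT^2$ before and after the replacement. We may therefore truncate $-\log$ at a large level and approximate the result uniformly on $[0,1]$ by a polynomial. It follows that $\mathbb E\log V$ changes by $o(1)$. Summing over the $N$ observations, $\mathbb EF_Q$ changes by $o(1)$, uniformly in $Q$.

*Step 5: replacing the large entries.* The process $\psi^1$ is now Gaussian and independent of $\psi^0$. The same holds in model (a), because $\Sigma_w$ is diagonal, and $\psi^1$ has the same law in the two models.

Regard $\psi^0$ and $\psi^1(\Theta)$ as vectors in $\mathbb R^N$. The law of the process $\psi^1$ is invariant under rotations of $\mathbb R^N$. So we may replace $\psi^0$ by $\|\psi^0\|$ times a fixed unit vector, without changing the law of $F_Q$. The coordinates of $\psi^0$ have the same variance in both models. Hence the two values of $\|\psi^0\|/\sqrt N$ differ by $o(1)$ in $L^2$. Since $\mathbb E\max_{\Theta\in Q}\|\psi^1(\Theta)\|^2\le C_\eta N$, the Cauchy–Schwarz inequality shows that the two values of $\mathbb EF_Q$ differ by $o(1)$, uniformly in $Q$.

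Take the minimum over cells. Letting $N\to\infty$, then $T\to\infty$, then $\eta\to0$ proves (26).

*Step 6: conclusion.* Put $f_0=|f-\mathbb Ef(\Theta^\circ)|$ and fix $\varepsilon\in(0,1)$. By (11) and Theorem 3,
$$\min_K(\Psi^{\rm add}-\varepsilon f_0)\ge\min_K\Psi^{\rm add}-\varepsilon^2/(4\kappa)-o_{\mathbb P}(1).$$
On the other hand, $\min_K(\Psi^{\rm mis}-\varepsilon f_0)\le\min_K\Psi^{\rm mis}-\varepsilon f_0(\hat\Theta)$. Apply (26) with $\varphi=0$ and $\varphi=-\varepsilon f_0$. This gives $f_0(\hat\Theta)\le\varepsilon/(4\kappa)+o_{\mathbb P}(1)$, and $\varepsilon$ is arbitrary. ∎

### 4.4 The exact error

Let $\Sigma_x=(1-\rho)I$ and $\Sigma_w=\rho I$. This describes both additive noise of variance $\rho$ and missing data at rate $\rho$. Fix $r,\rho,\sigma_\epsilon,p,\omega$ and the singular values $\theta_1,\dots,\theta_r$ of $\Theta^*$. Let $d_1/N\to\phi_1>0$ and $d_2/N\to\phi_2>0$. For a pair $(s,\zeta)$ that is admissible for the limiting value of $\bar s$, define
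$$x_j=(1-\rho)\theta_j,\qquad\bar x_j=\max\{x_j,\ s(\phi_1\phi_2)^{1/4}\},$$
$$\ell_j=\Big(\bar x_j^2+s^2(\phi_1+\phi_2)+\frac{s^4\phi_1\phi_2}{\bar x_j^2}\Big)^{1/2},\qquad a_j=\frac{\bar x_j^4-s^4\phi_1\phi_2}{\bar x_j^3\,\ell_j},$$
$$(t_1,\dots,t_r)=\mathop{\arg\min}_{t_j\ge0,\ \sum t_j\le\omega}\ \sum_j\Big(\frac{\zeta-\rho}2t_j^2-\zeta\ell_jt_j+p(t_j)\Big).\tag{28}$$
The quantities $\ell_j$ and $a_j$ are familiar from singular value shrinkage [2, 6].

**Corollary 1.** Under the hypotheses of Theorem 3 or of Theorem 4, the equations
$$s^2=\sigma_\epsilon^2+\sum_j\big((1-\rho)\theta_j^2-2x_ja_jt_j+t_j^2\big),\qquad s^2(1-\zeta)=\sum_jt_j(\ell_j-x_ja_j)\tag{29}$$
have exactly one admissible solution. At that solution,
$$\|\hat\Theta-\Theta^*\|_F^2\ \to\ \mathcal R:=\sum_{j=1}^r\big(\theta_j^2-2\theta_ja_jt_j+t_j^2\big)\quad\text{in probability}.$$

*Proof.* Let $(s,\zeta)$ be admissible, and put $Y=(1-\rho)\Theta^*+sH/\sqrt N$. Up to a constant,
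$$\mathcal L^{s,\zeta}(\Theta)=\tfrac{\zeta-\rho}2\|\Theta\|_F^2-\zeta\langle Y,\Theta\rangle.$$
By von Neumann's trace inequality, $\Theta^{s,\zeta}$ shares its singular vectors with $Y$. Its singular values solve the analogue of (28) with all the $\sigma_j(Y)$ in place of the $\ell_j$.

Benaych-Georges and Nadakuditi [2] show that $\sigma_j(Y)\to\ell_j$ for $j\le r$. Also $\zeta\sigma_{r+1}(Y)\le s\|H\|_{\rm op}/\sqrt N\le\lambda$ with probability tending to one, so the remaining singular values are set to zero. Therefore, in probability,
$$\|\Theta^{s,\zeta}\|_F^2\to\sum_jt_j^2,\qquad\langle Y,\Theta^{s,\zeta}\rangle\to\sum_jt_j\ell_j.$$

Now replace the coefficient $1-\rho$ in $Y$ by a variable $b>0$. The optimal value is concave in $b$, with derivative $-\zeta\langle\Theta^*,\Theta^{s,\zeta}\rangle$ at $b=1-\rho$. It converges to the value of (28) with $x_j=b\theta_j$. This limit is differentiable, since (28) has a unique solution and $\partial\ell_j/\partial x_j=a_j$ is continuous. Derivatives of concave functions converge where the limit is differentiable. Hence
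$$\langle\Theta^*,\Theta^{s,\zeta}\rangle\to\sum_j\theta_ja_jt_j.$$

Since $\|\Theta^{s,\zeta}\|_*\le\omega$, these three limits also hold in mean. By Weyl's inequality, the same argument works along any convergent sequence of pairs with an admissible limit. So (29) is the limit of (15).

By Proposition 1, the solutions of (15) have an admissible limit point, and it solves (29). Conversely, any admissible solution of (29) satisfies (15) up to $o(1)$. The stability statement of Proposition 1 shows that it is the limit of those solutions, so it is unique. Finally, apply Theorem 3 or Theorem 4 with $f(\Theta)=\|\Theta-\Theta^*\|_F$. ∎

**Remark 3.** Since $a_j<1$, we always have $\mathcal R\ge\sum_j\theta_j^2(1-a_j^2)>0$. So the error does not vanish in this regime, even when $r_2=0$.

The formula also measures what a concave penalty gains. Take $\rho=0$, SCAD or MCP with all $\theta_j\ge\nu$, and $\omega$ large enough to be inactive. Then $t_j=\ell_j$. With $\phi=r(\phi_1+\phi_2)$, we obtain
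$$\mathcal R=\phi\,(\sigma_\epsilon^2+\mathcal R)+3\phi_1\phi_2(\sigma_\epsilon^2+\mathcal R)^2\sum_j\theta_j^{-2}.$$
As the $\theta_j$ grow, with $\omega$ kept inactive, $\mathcal R$ tends to $\sigma_\epsilon^2\phi/(1-\phi)$. This is the limiting risk of least squares on a known subspace of dimension $r(d_1+d_2-r)$. For the nuclear norm, $t_j=\ell_j-\lambda/\zeta$ and $\zeta\to1-\phi$, so the same limit is larger by exactly $r\lambda^2/(1-\phi)^3$.

## 5 Conclusion

We have corrected the recovery bound of [10] for general losses. In its two errors-in-variables models we have replaced that bound by a description of the stationary point as a strongly convex Gaussian denoiser with two deterministic parameters. The estimation error depends on the dimension, but under additive noise the distance to this denoiser does not.

Two limitations remain. We have not identified the smallest possible constant $C_0$ in the sample size. For missing data, Theorem 4 gives no rate, so it determines the leading term of the error only when $N\asymp rD$.
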